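# OPTIMAL PITS FROM SUMMABLE SLACKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ekeland and Queyranne proved that the open pit problem, for a continuous profit density and a closed precedence preorder on a compact subset of $\mathbb R^3$, has a Lebesgue measurable solution and is strongly dual to a transportation problem. We give a short proof of their full theorem, including dual attainment and the complementary slackness criterion. The Hahn–Banach and Riesz theorems provide a transportation plan and a sequence of continuous prices with summable slacks. An optimal pit is then given by a formula: it is what must be excavated to reach the points where a certain series converges. No general duality theorem for transportation is assumed, and no limit of the prices is taken.

**Mathematics Subject Classification.** 49Q22, 49N15, 90C35, 90C48.

**Keywords and phrases.** Open pit mining, optimal transportation, complementary slackness.

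## 1. INTRODUCTION

A point of an ore body can be extracted only after certain other points have been removed. A *pit* is a region that respects these precedences, and one looks for a pit of largest net profit. Ekeland and Queyranne [5] paired this problem with a transportation problem in which the ore pays for the waste that covers it. Their main result ([5], Thm. 7.3) assumes a compact domain, a closed precedence preorder and a continuous profit density. It states that both problems have solutions, that their values agree, and that complementary slackness characterizes the optimal pits.

Their proof obtains an optimal plan by weak-* compactness and quotes Kantorovich duality for lower semi-continuous costs. It then solves the Kantorovich dual, using $c$-transforms, a normalization and the Dunford–Pettis theorem. Finally, it shows that the set where the optimal prices equal $1$ is an optimal pit.

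We show that the pit can be found without first solving the dual. Take a maximizing sequence of continuous prices $(p_n,q_n)$ whose duality gaps have a finite sum, with $q_n$ vanishing at the sink of the transportation problem. Then
$$\text{the pit generated by}\quad\Big\{x:\ \sum_n\big(1-p_n(x)\big)<\infty\Big\}$$
is optimal, and checking this takes one inequality, (7.2) below. Producing the prices is also easy, because the cost is continuous on the compact set where it is finite. One application of the Hahn–Banach theorem yields both the prices and the optimal plan.

Section 2 reviews earlier work. Sections 3 and 4 recall the two problems, and Section 5 checks weak duality. The substance of the proof is in Propositions 6.1 and 7.1. Beyond elementary integration theory, we use only the Hahn–Banach and Riesz theorems, which are stated in Section 6.

## 2. RELATED WORK

For finitely many blocks, the pit problem is a maximum closure problem, solved by network flows [7, 11]. Matheron [10] formulated it in a generality that includes continuous space. As reported in [5], he proved that optimal pits exist and are stable under countable unions and intersections. Alvarez *et al.* [1] studied a different continuous model, based on depth functions. The transportation problem, its dual, and the pair of prices attached to a pit are all taken from [5].

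We know of no other published proof of the full theorem of [5], but one can be assembled from the theory of marginal problems, which goes back to Strassen [14] and Kellerer [9]. That route has three stages: a duality theorem, a rounding of prices to sets, and an attainment argument. For instance, Chan ([3], Prop. 5.1) derives a measurable max-flow min-cut formula from Kellerer's theorem and a layer-cake rounding. Vershik, Zatitskiy and Petrov ([15], Lem. 3) obtain minimal covers of a relation from such a rounding and Komlós' theorem. For closed partial orders, Kamihigashi and Stachurski [8] obtain an optimal monotone price by quoting Kantorovich duality together with dual attainment. In the present proof the first stage is proved directly, in the easy case that is needed. The other two are replaced by Proposition 7.1, which uses no rounding, no weak compactness and no lattice argument.

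Several ingredients are borrowed. Deriving transportation duality from the Hahn–Banach theorem is classical; see Edwards [4]. Making the slacks of a maximizing sequence vanish almost everywhere is the device used by Ambrosio and Pratelli [2] to show that optimal plans are cyclically monotone. Our series is a substitute for the condition $p=1$ in [5], and inequality (7.2) plays the part of the backward labelling step of Ford and Fulkerson [6]. What we have not found elsewhere is the construction of the optimal set from the convergence set of the series.

## 3. THE MODEL

The data are as follows.

- A compact set $E\subset\mathbb R^3$.
- For each $x\in E$, a set $\Gamma(x)\subseteq E$ of points that must be removed in order to extract $x$. The graph $G:=\{(x,y):y\in\Gamma(x)\}$ is closed, and the relation is a preorder: $x\in\Gamma(x)$, and $y\in\Gamma(x)$ implies $\Gamma(y)\subseteq\Gamma(x)$.
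- A continuous profit density $g:E\to\mathbb R$ with $\int_E g^+\,dz>0$, where $g^\pm:=\max\{\pm g,0\}$.

For $A\subseteq E$, write $\Gamma(A):=\bigcup_{x\in A}\Gamma(x)$.

**Definition 3.1** ([5], Def. 3.1)**.** A *pit* is a Lebesgue measurable set $F\subseteq E$ with $\Gamma(F)=F$.

Pits are not required to be closed (see Remark 7.4). The optimal pit problem is
$$\max\Big\{\int_F g(z)\,dz:\ F\text{ is a pit}\Big\}.\tag{P}$$

## 4. THE TRANSPORTATION PROBLEM

Let $E^+$ and $E^-$ be the closures of $\{g>0\}$ and $\{g<0\}$. Adjoin a source $\alpha$ and a sink $\omega$, as isolated points, to form the compact metrizable spaces
$$X:=E^+\cup\{\alpha\},\qquad Y:=E^-\cup\{\omega\}.$$
They carry the measures $\mu$ and $\nu$ given by
$$\mu|_{E^+}=g^+dz,\quad \mu(\{\alpha\})=\int_E g^-dz,\qquad \nu|_{E^-}=g^-dz,\quad \nu(\{\omega\})=\int_E g^+dz.$$
Both have total mass $M:=\int_E|g|\,dz$. All measures are completed when necessary. The cost is
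$$c(x,y):=\begin{cases}0&\text{if }x=\alpha,\text{ or if }x\in E^+\text{ and }y\in\Gamma(x)\cap E^-,\\ 1&\text{if }x\in E^+\text{ and }y=\omega,\\ +\infty&\text{otherwise.}\end{cases}$$
Thus ore pays at no charge for the waste that covers it, and what is counted is the profit left over. Let $\Pi(\mu,\nu)$ be the set of *plans*, that is, of positive Borel measures on $X\times Y$ with marginals $\mu$ and $\nu$. The transportation problem is
$$\min\Big\{\int c\,d\pi:\ \pi\in\Pi(\mu,\nu)\Big\}.\tag{K}$$

The set where the cost is finite,
$$Z:=\big(G\cap(E^+\times E^-)\big)\cup\big(X\times\{\omega\}\big)\cup\big(\{\alpha\}\times Y\big),$$
is compact. On $Z$, the cost is the indicator of the open and closed set $E^+\times\{\omega\}$, so it is continuous there.

## 5. THE DUAL PROBLEM

Let $\mathcal A$ be the set of pairs $(p,q)\in L^1(\mu)\times L^1(\nu)$ such that $p(x)-q(y)\le c(x,y)$ for all $x$ outside a $\mu$-null set and all $y$ outside a $\nu$-null set. This is the usual meaning of the constraint ([16], Thm. 1.3; see Remark 7.4). The Kantorovich dual is
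$$\sup\{J(p,q):(p,q)\in\mathcal A\},\qquad J(p,q):=\int_Xp\,d\mu-\int_Yq\,d\nu.\tag{D}$$

**Lemma 5.1.** *If $(p,q)\in\mathcal A$ and $\pi\in\Pi(\mu,\nu)$, then $J(p,q)\le\int c\,d\pi$. Equality holds if and only if*
$$p(x)-q(y)=c(x,y)\qquad\pi\text{-a.e.}\tag{5.1}$$

*Proof.* Since $\pi$ has marginals $\mu$ and $\nu$,
$$\int c\,d\pi-J(p,q)=\int\big(c(x,y)-p(x)+q(y)\big)\,d\pi,\tag{5.2}$$
and the integrand is non-negative $\pi$-a.e. $\square$

We call (5.1) the *complementary slackness* condition. For a pit $F$, let $p_F:X\to\{0,1\}$ be the indicator of $F\cap E^+$, and $q_F:Y\to\{0,1\}$ that of $F\cap E^-$. In particular, $p_F(\alpha)=q_F(\omega)=0$.

**Lemma 5.2.** *For every pit $F$, we have $p_F(x)-q_F(y)\le c(x,y)$ on all of $X\times Y$, so that $(p_F,q_F)\in\mathcal A$. Moreover, $J(p_F,q_F)=\int_Fg\,dz$.*

*Proof.* The inequality could fail only if $p_F(x)=1$ and $c(x,y)=0$. But then $x\in F$ and $y\in\Gamma(x)\cap E^-$, so $q_F(y)=1$. Finally, $J(p_F,q_F)=\int_Fg^+dz-\int_Fg^-dz$. $\square$

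It remains to find one pit and one plan that satisfy (5.1).

## 6. CONSTRUCTING THE PLAN

We use two textbook theorems.

- *Hahn–Banach* ([13], Thm. 3.2, applied to the line through $h_0$). Let $S$ be a real-valued, subadditive and positively homogeneous function on a real vector space, and let $h_0$ be a vector. Then there is a linear functional $L\le S$ with $L(h_0)=S(h_0)$.
- *Riesz* ([12], Thm. 2.14). A positive linear functional on the continuous functions on a compact metric space is integration against a unique finite positive Borel measure.

**Proposition 6.1.** *There are a plan $\pi^*$ concentrated on $Z$ and functions $p_n\in C(X)$, $q_n\in C(Y)$ with $q_n(\omega)=0$, for $n\ge1$, whose slacks*
$$s_n(x,y):=c(x,y)-p_n(x)+q_n(y)$$
*are non-negative on $Z$ and satisfy $\sum_ns_n<\infty$ $\pi^*$-a.e.*

*Proof.* For $h\in C(Z)$, put
$$S(h):=\inf\big\{J(p,q):\ p\in C(X),\ q\in C(Y),\ p(x)-q(y)\ge h(x,y)\text{ on }Z\big\}.$$
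Constant functions give $S(h)\le M\max h$. The identity
$$J(p,q)=\int_{E^+}\big(p(x)-q(\omega)\big)\,d\mu+\int_{E^-}\big(p(\alpha)-q(y)\big)\,d\nu$$
gives $S(h)\ge M\min h$. So $S$ is finite, and it is subadditive and positively homogeneous because $J$ is linear. Choose a linear functional $L\le S$ on $C(Z)$ with $L(-c)=S(-c)$.

If $h\le0$, then $L(h)\le S(h)\le0$. Hence $L$ is integration against a positive measure $\pi^*$ on $Z$. For continuous $p$ and $q$, taking $h(x,y)=p(x)-q(y)$ gives
$$\int\big(p(x)-q(y)\big)\,d\pi^*\le S(h)\le J(p,q).$$
Changing the signs of $p$ and $q$ shows that equality holds, so $\pi^*\in\Pi(\mu,\nu)$. Furthermore,
$$\int c\,d\pi^*=-S(-c)=\sup\big\{J(p,q):\ p\in C(X),\ q\in C(Y),\ p(x)-q(y)\le c(x,y)\text{ on }Z\big\}.$$

Choose $(p_n,q_n)$ within $2^{-n}$ of this supremum. Subtracting $q_n(\omega)$ from both functions changes neither $J$ nor $s_n$, so we may assume $q_n(\omega)=0$. By (5.2), $\int s_n\,d\pi^*\le2^{-n}$. By monotone convergence, $\sum_ns_n$ is $\pi^*$-integrable, hence finite almost everywhere. $\square$

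## 7. CONSTRUCTING THE PIT

Take $\pi^*$, $p_n$, $q_n$ and $s_n$ from Proposition 6.1. Since $q_n(\omega)=0$,
$$1-p_n(x)=s_n(x,\omega)\ge0\quad(x\in E^+),\qquad 1-p_n(\alpha)=1+s_n(\alpha,\omega)\ge1.\tag{7.1}$$
Therefore
$$A:=\Big\{x\in X:\ \sum_n\big(1-p_n(x)\big)<\infty\Big\}$$
is a subset of $E^+$.

**Proposition 7.1.** *The set $F:=\Gamma(A)$ is a $\sigma$-compact pit, and $(p_F,q_F)$ satisfies (5.1) with $\pi^*$.*

*Proof.* The terms $1-p_n$ are continuous and non-negative, so the sets $A_k:=\{\sum_n(1-p_n)\le k\}$ are compact. So is $\Gamma(A_k)$, which is a projection of $G\cap(A_k\times E)$. Hence $F=\bigcup_k\Gamma(A_k)$ is $\sigma$-compact. Since $\Gamma$ is a preorder, $F$ is a pit containing $A$.

Fix $(x,y)\in Z$ with $\sum_ns_n(x,y)<\infty$; $\pi^*$-almost every pair is of this kind. By Lemma 5.2, it suffices to show that $p_F(x)-q_F(y)\ge c(x,y)$.

If $c(x,y)=1$, then $x\in E^+$ and $y=\omega$. By (7.1), $x\in A$, so $p_F(x)-q_F(y)=1$.

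If $c(x,y)=0$, there is nothing to prove unless $q_F(y)=1$. In that case $y\in\Gamma(x')\cap E^-$ for some $x'\in A$. Then $c(x',y)=0$, so $p_n(x')\le q_n(y)$, and
$$1-p_n(x)=s_n(x,y)+1-q_n(y)\ \le\ s_n(x,y)+\big(1-p_n(x')\big).\tag{7.2}$$
The right-hand side is summable. Thus $x\in A$, and $p_F(x)=1$. $\square$

We can now state and prove the theorem of Ekeland and Queyranne.

**Theorem 7.2.** *Let $E\subset\mathbb R^3$ be compact, let $\Gamma$ define a preorder on $E$ with closed graph, and let $g$ be continuous with $\int_Eg^+dz>0$. Then:*

1. *Problem (P) has an optimal pit, which can be chosen $\sigma$-compact.*
2. *For every optimal pit $F$, the pair $(p_F,q_F)$ solves (D).*
3. *Problem (K) has a solution, and $\min(\mathrm K)=\max(\mathrm D)=\max(\mathrm P)$.*
4. *A pit $F$ is optimal if and only if $(p_F,q_F)$ satisfies (5.1) with some $\pi\in\Pi(\mu,\nu)$. In that case it satisfies (5.1) with every optimal plan.*

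*Proof.* Lemmas 5.1 and 5.2 give
$$\sup(\mathrm P)\le\sup(\mathrm D)\le\inf(\mathrm K).$$
They also show that a pit $F$ and a plan $\pi$ satisfy (5.1) exactly when $\int_Fg\,dz=\int c\,d\pi$. Proposition 7.1 provides such a pit and such a plan. Hence the three values are equal and attained, which proves (1) and (3). Statement (2) follows from $J(p_F,q_F)=\int_Fg\,dz$. Since the values agree, $\int_Fg\,dz=\int c\,d\pi$ holds exactly when $F$ and $\pi$ are both optimal. This proves (4). $\square$

The lattice property of optimal pits (see [10] and [5], Cor. 7.4) is a consequence.

**Corollary 7.3.** *Under the same assumptions, countable unions and intersections of optimal pits are optimal pits. Up to Lebesgue null sets, there is a unique smallest and a unique largest optimal pit.*

*Proof.* Countable unions and intersections of pits are pits. If $F_1,F_2,\dots$ are optimal, then $p_{F_k}(x)=q_{F_k}(y)+c(x,y)$ for all $k$, outside a single $\pi^*$-null set. Take the supremum or the infimum over $k$, and apply (4).

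Now choose optimal pits whose volumes tend to the supremum of the volumes of optimal pits. Their union $F_{\max}$ is an optimal pit of largest volume. For any optimal $F$, the pit $F\cup F_{\max}$ is optimal, so $F\setminus F_{\max}$ is null. The smallest pit is obtained in the same way from intersections. $\square$

**Remark 7.4.** The notation of [5] can be read in more than one way at two places. In each, the theorem requires the reading adopted here. To see this, take $E=[0,1]^2\times[-1,1]$ and $g(z)=-z_3$.

(a) *Pits cannot be required to be closed.* Fix an interior point $x_0$ with $g(x_0)>0$. Let $\Gamma(x_0)=E$, and $\Gamma(x)=\{x\}$ for $x\ne x_0$. The pit $\{g>0\}\setminus\{x_0\}$ earns $1/2$. A closed pit either equals $E$ or misses a ball around $x_0$, so it earns less.

(b) *The constraint in $\mathcal A$ cannot be imposed merely $\mu\otimes\nu$-a.e.* Let $\Gamma(x)$ be the vertical segment from $x$ to the top of $E$. Integrating along vertical lines gives $\max(\mathrm P)=0$. The pair $p=\mathbf 1_{E^+}$, $q=0$ violates the constraint only on the $\mu\otimes\nu$-null set $G\cap(E^+\times E^-)$, yet $J(p,q)=1/2$.
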